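# A SHORT PROOF OF THE STRONG CONSISTENCY OF MAXIMUM PRODUCT OF SPACINGS ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Hahn proved two strong consistency theorems for asymptotic maximum product of spacings estimates, based on an i.i.d. sample from a member of a family of densities on the line. The first assumes Bahadur's compactification and identifiability conditions together with a local boundedness condition. The second gives $L^1$ consistency whenever the densities in the family are unimodal. We derive both, with no added hypotheses, from one lemma about a fixed sample path. The lemma rests on Lebesgue's differentiation theorem, Hölder's inequality and a crude bound on small spacings, obtained from the ordinary strong law of large numbers. No limit theorem for logarithms of spacings is used.

*Key words and phrases:* Asymptotic MPS estimator, spacings, strong consistency, uniform integrability, unimodal density.

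## 1. Introduction

Maximum likelihood can fail when the model allows a density to pile up near one observation, as it does for unimodal densities with unknown mode. The maximum product of spacings (MPS) method of Cheng and Amin (1983) and Ranneby (1984) avoids this difficulty. It scores a distribution by the probabilities it assigns to the gaps between observations.

Let $\mathcal P$ be a family of probability measures on $\mathbb R$ with densities $f_P$ relative to Lebesgue measure $\lambda$. Let $X_1,X_2,\ldots$ be i.i.d. from $P_0\in\mathcal P$, with density $f_0$ and distribution function $F_0$. The first $n$ observations cut the line into intervals $I_{n,1},\ldots,I_{n,n+1}$, taken open on the left and, except for the last, closed on the right. The spacings $D_{n,j}=P_0(I_{n,j})$ are almost surely positive. An MPS estimate maximizes over $Q\in\mathcal P$ the criterion

$$R_n(Q)=\frac1{n+1}\sum_{j=1}^{n+1}\log\frac{Q(I_{n,j})}{D_{n,j}},\tag{1.1}$$

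in which the denominators serve only as a normalization.

Shao and Hahn (1999a, Theorem 3.1) showed that approximate maximizers of (1.1) are strongly consistent under the conditions of Bahadur (1971), with his dominance condition replaced by local boundedness. They also obtained $L^1$ consistency in every family of unimodal densities (their Theorem 4.1). Our purpose is to give a short common proof of these two theorems.

The idea is to write (1.1) as $\int w_n\log g_n\,dP_0$. The weight $w_n$ does not involve $Q$. It is almost surely bounded in $L^{3/2}(P_0)$ and converges weakly to $1$. The factor $g_n$ has integral $1$ for every $Q$, so its fourth root is automatically bounded in $L^4(P_0)$. These two bounds do the work that a dominating function does for the likelihood.

Section 2 reviews earlier work and proves two lemmas. The general theorem is deduced in Section 3 and the unimodal theorem in Section 4.

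## 2. Earlier work and two lemmas

The proof of Shao and Hahn (1999a) follows the plan of Wald (1949). Around each false parameter they form an envelope of the densities and treat separately the part of the line where it is large. They then take a finite subcover of the parameter space. Two results of Shao and Hahn (1995) are needed: a strong law for logarithms of spacings and an information-type inequality. The unimodal case requires, in addition, the metric spaces of Reiss (1973), an estimate excluding distant modes, and an argument for densities whose mode is not unique. The proof below uses none of these results and no covering of the parameter space.

Other consistency theorems for spacings estimates are due to Ekström (1996, 1998, 2001), Shao and Hahn (1999b) and Shao (2001). I have not had access to the full texts of these papers, so the detailed comparison above is with Shao and Hahn (1999a) only.

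Several of our devices are borrowed. Bounding a logarithm by a root is familiar from Hellinger-distance proofs for maximum likelihood; see van de Geer (1993). The successive conditional probability transforms in Lemma 2.1 are those of Rosenblatt (1952). We apply them to on-line nearest-neighbour distances, of the kind studied by Penrose and Wade (2008). Sums of powers of spacings are classical (Darling (1953), Pyke (1965)), and no novelty is claimed for the bound on them.

Shao and Hahn call $\{\hat P_n\}\subset\mathcal P$ an *asymptotic MPS* (AMPS) sequence if the ratio of its product of spacings to that of $P_0$ has lower limit at least a positive constant. This implies

$$\liminf_{n\to\infty}R_n(\hat P_n)\ge0\quad\text{a.s.}\tag{2.1}$$

We take the weaker property (2.1) as the definition. Exact maximizers satisfy it because $R_n(P_0)=0$.

Write $I_n(x)$ for the interval $I_{n,j}$ containing $x$, and put

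$$w_n(x)=\frac1{(n+1)P_0(I_n(x))}.$$

Thus $w_n\,dP_0$ gives mass $1/(n+1)$ to each interval. The notation $\|\cdot\|_p$ refers to $L^p(P_0)$. All the probability theory that we need is in the first lemma.

LEMMA 2.1. *There is an event $\Omega_0$ of probability one on which*

(a) $\sup_n\|w_n\|_{3/2}<\infty$;

(b) $\int w_nh\,dP_0\to\int h\,dP_0$ *for every* $h\in L^3(P_0)$;

(c) $I_n(x)$ *shrinks to $x$ for $P_0$-almost every $x$.*

PROOF. (a) We have $\int w_n^{3/2}dP_0=(n+1)^{-3/2}\sum_jD_{n,j}^{-1/2}$. The $D_{n,j}$ are the lengths of the gaps into which the independent uniform variables $U_k=F_0(X_k)$, $k\le n$, cut $[0,1]$, with $D_{0,1}=1$.

Let $\delta_k$ be the distance from $U_k$ to $\{0,1,U_1,\ldots,U_{k-1}\}$. Given $U_1,\ldots,U_{k-1}$, it has the continuous distribution function

$$H_k(t)=\sum_{j=1}^k\min(2t,D_{k-1,j})\le2kt,\qquad t\ge0.$$

Hence $V_k=H_k(\delta_k)$ is uniform and independent of $U_1,\ldots,U_{k-1}$. So the $V_k$ are i.i.d., and $\delta_k\ge V_k/(2k)$. Inserting $U_k$ replaces one gap by two, each of length at least $\delta_k$. Therefore

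$$\sum_{j=1}^{n+1}D_{n,j}^{-1/2}\le1+2\sum_{k=1}^n\delta_k^{-1/2}\le1+2\sqrt{2n}\sum_{k=1}^nV_k^{-1/2}.$$

Since $EV_1^{-1/2}=2$, the strong law of large numbers shows that the right side is almost surely $O(n^{3/2})$.

Let $\Omega_0$ be the event on which the spacings are positive, (a) holds, and the empirical distribution function converges uniformly to $F_0$. It has probability one by the Glivenko–Cantelli theorem.

(b) The integral $\int_{-\infty}^xw_n\,dP_0$ is within $1/(n+1)$ of the empirical distribution function at $x$. So (b) holds for indicators of half-lines. Their linear span is dense in $L^3(P_0)$, and (a) and Hölder's inequality extend the convergence to the whole space.

(c) For $P_0$-almost every $x$ we have $F_0'(x)>0$. For such $x$ and any $\varepsilon>0$, both $(x-\varepsilon,x)$ and $(x,x+\varepsilon)$ have positive probability, so both eventually contain observations. □

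The second lemma is deterministic. We use Lebesgue's differentiation theorem in the following form. If $u$ is locally integrable on an open set, then at almost every point $x$ of that set, the averages of $u$ over intervals containing $x$ and shrinking to $x$ tend to $u(x)$.

LEMMA 2.2. *Fix a sample path in $\Omega_0$, and let $n$ run through an infinite set of positive integers. Let $Q_n$ be probability measures with densities $q_n$, and put $s_k=\sup_{n\ge k}q_n$ and $q=\limsup_nq_n$. Suppose that*

(i) *$P_0$-almost every point has a neighborhood on which some $s_k$ is $\lambda$-integrable;*

(ii) $\int q\,d\lambda\le1$;

(iii) $\liminf_nR_n(Q_n)\ge0$.

*Then $q=f_0$ $\lambda$-almost everywhere.*

PROOF. Put $g_n(x)=Q_n(I_n(x))/P_0(I_n(x))$, so that

$$\int g_n\,dP_0=1,\qquad R_n(Q_n)=\int w_n\log g_n\,dP_0.$$

Let $O_k$ be the open set of points near which $s_k$ is integrable. By Lemma 2.1(c) and the differentiation theorem, for $P_0$-almost every $x\in O_k$,

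$$\limsup_ng_n(x)\le\lim_n\frac{\int_{I_n(x)}s_k\,d\lambda}{\int_{I_n(x)}f_0\,d\lambda}=\frac{s_k(x)}{f_0(x)}.$$

As $k\to\infty$, the functions $s_k$ decrease to $q$, and by (i) the sets $O_k$ increase to a set of $P_0$-measure one. Hence $\limsup_ng_n\le q/f_0$ $P_0$-almost everywhere.

Set $h=(q/f_0)^{1/4}$ and $e_n=(g_n^{1/4}-h)^+$. Then $\|h\|_4\le1$ by (ii). Also $e_n\to0$ $P_0$-almost everywhere and $\|e_n\|_4\le1$. Thus the $e_n^3$ are uniformly integrable, and $\|e_n\|_3\to0$. Since $\frac14\log g_n\le g_n^{1/4}-1\le h+e_n-1$, Hölder's inequality and Lemma 2.1(a), (b) give

$$\tfrac14R_n(Q_n)\le\int w_nh\,dP_0+\|w_n\|_{3/2}\|e_n\|_3-1\longrightarrow\int h\,dP_0-1.\tag{2.2}$$

By (iii), $1\le\|h\|_1\le\|h\|_4\le1$. Equality in Jensen's inequality forces $h=1$ $P_0$-almost everywhere. So $q=f_0$ almost everywhere on $\{f_0>0\}$, and by (ii), $q=0$ almost everywhere off this set. □

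*Remark 2.1.* Hypothesis (i) cannot simply be dropped. Let $q_n$ give mass $1/(n+1)$ to each $I_{n,j}$ while vanishing outside a set of Lebesgue measure $2^{-n}$. Equal spacings maximize the product, so $R_n(Q_n)\ge0$. Yet $q=0$ almost everywhere, by the Borel–Cantelli lemma.

## 3. The general consistency theorem

Let $(\bar{\mathcal P},d)$ be any compact metric space containing $\mathcal P$ as a dense subset, and fix versions of the densities $f_Q$. For $P\in\bar{\mathcal P}$ define

$$S_P(x,r)=\sup\{f_Q(x):Q\in\mathcal P,\ d(Q,P)<r\},\qquad\gamma_P(x)=\lim_{r\downarrow0}S_P(x,r).$$

The next two conditions come from Bahadur (1971). We keep the labels used by Shao and Hahn.

CONDITION A. For every $P\in\bar{\mathcal P}$, the functions $S_P(\cdot,r)$ are measurable and $\int\gamma_P\,d\lambda\le1$.

CONDITION C. For every $P\in\bar{\mathcal P}\setminus\mathcal P$, we have $\lambda\{\gamma_P\ne f_0\}>0$.

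THEOREM 3.1. (Shao and Hahn (1999a), Theorem 3.1) *Assume Conditions A and C. Suppose also that, for every $P\in\bar{\mathcal P}$,*

$$\lim_{M\to\infty}\lim_{r\downarrow0}P_0\Big(\overline{\{x:S_P(x,r)\ge M\}}\Big)=0,\tag{3.1}$$

*where the bar denotes closure in $\mathbb R$. Then $d(\hat P_n,P_0)\to0$ almost surely for every AMPS sequence $\{\hat P_n\}$.*

PROOF. Fix a path in $\Omega_0$ on which (2.1) holds. By compactness, it suffices to show that if $\hat P_n\to P$ along a subsequence, then $P=P_0$. We apply Lemma 2.2 along that subsequence with $q_n=f_{\hat P_n}$.

For each $r>0$ we have $q_n\le S_P(\cdot,r)$ for all large $n$. Hence $q\le\gamma_P$, and Condition A gives (ii). By (3.1), $P_0$-almost every $x$ lies outside one of the closed sets appearing there. On the open complement of that set, $q_n<M$ for all large $n$, which gives (i).

The lemma yields $f_0=q\le\gamma_P$ almost everywhere. As $\int\gamma_P\,d\lambda\le1$, it follows that $\gamma_P=f_0$ almost everywhere. Condition C now shows that $P\in\mathcal P$. But then $f_P\le\gamma_P=f_0$ almost everywhere, and since both are probability densities, $P=P_0$. □

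*Remark 3.1.* The proof uses less than (3.1). It is enough that, for each $P\ne P_0$, $P_0$-almost every point have a neighborhood on which some $S_P(\cdot,r)$ is integrable. Also, $\Omega_0$ does not depend on the family or on the estimates. This is why the subsequence and its limit may be chosen after the sample path is fixed.

## 4. Consistency for unimodal densities

DEFINITION 4.1. A density $f:\mathbb R\to[0,\infty]$ is *unimodal*, with *mode* $\mu\in\mathbb R$, if it is nondecreasing to the left of $\mu$ and nonincreasing to the right of $\mu$.

The density may be unbounded, and the mode need not be unique. Such a density is at least $f(x)$ between $x$ and $\mu$, so

$$f(x)\le\frac1{|x-\mu|},\qquad x\ne\mu.\tag{4.1}$$

We need two textbook facts. By Helly's theorem, a uniformly bounded sequence of monotone functions on an interval has a pointwise convergent subsequence. By Scheffé's theorem, probability densities converging almost everywhere to a probability density converge to it in $L^1$.

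THEOREM 4.1. (Shao and Hahn (1999a), Theorem 4.1) *Suppose that every member of $\mathcal P$ has a unimodal density. Then $\int|f_{\hat P_n}-f_0|\,d\lambda\to0$ almost surely for every AMPS sequence $\{\hat P_n\}$.*

PROOF. Fix a path in $\Omega_0$ on which (2.1) holds. Let $q_n$ be a unimodal density of $\hat P_n$, with mode $\mu_n$. It suffices to show that every subsequence has a further subsequence along which $q_n\to f_0$ in $L^1(\lambda)$.

First arrange that $\mu_n\to\mu\in[-\infty,\infty]$. By (4.1), each real $x\ne\mu$ has a neighborhood on which the $q_n$, for large $n$, are monotone and uniformly bounded. This gives (i) of Lemma 2.2. By Helly's theorem and a diagonal argument, we may also arrange that $q_n$ converges at every real $x\ne\mu$. Fatou's lemma then gives (ii). Lemma 2.2 identifies the limit as $f_0$ almost everywhere, and Scheffé's theorem completes the proof. □

*Remark 4.1.* The limit function in this proof is nondecreasing to the left of $\mu$ and nonincreasing to its right. No probability density is monotone on the whole line, so $\mu$ is finite. Thus, almost surely, the estimated modes are bounded and each of their limit points is a mode of a version of $f_0$.

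*Remark 4.2.* The proof also covers densities having at most $K$ intervals of monotonicity, where $K$ is fixed but the break points are unknown. Pass to a subsequence along which all the break points converge in $[-\infty,\infty]$. If $x$ is not one of their limits, then for some $\varepsilon>0$ and all large $n$, the density $q_n$ is monotone on $(x-2\varepsilon,x+2\varepsilon)$. It is therefore at most $1/\varepsilon$ on $(x-\varepsilon,x+\varepsilon)$, and the rest of the argument is unchanged.
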